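# Sharp Bounds on the Negative Spectrum of Nearly-Periodic Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much spectrum a reversible Markov chain can have near $-1$ when its spectral gap $\gamma$ at $+1$, which controls asymptotic variance, is positive. Let $-1+\nu_1\le -1+\nu_2$ be its two lowest spectral values. For chains with $\nu_2<\gamma$, we determine the closure of the set of possible pairs $(\nu_1/\gamma,\nu_2/\gamma)$. It is described by one elliptic integral, and the extreme cases are limits of walks on odd cycles which discretise Lamé's equation. In particular $\nu_2\ge\gamma/4$, and the best constant rises to $1-(\pi^2+o(1))/\log^2(\gamma/\nu_1)$ as $\nu_1/\gamma\to0$. We also show that the $k$th lowest spectral value is at least $-\sqrt{1-\gamma+\gamma/k}$, with equality possible whenever $k\ge3$ and $\gamma\le k/(k+6)$. We give applications to randomised run lengths, card shuffling, and vertex-transitive graphs.

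## 1. Introduction.

Let $P$ be a Markov kernel on a state space $\mathcal X$, reversible with respect to a probability distribution $\pi(\cdot)$. Let $P_0$ be its restriction to the mean-zero functions in $L^2(\pi)$, with spectrum $\sigma(P_0)$ and spectral radius $r(P_0)$, and put $\Lambda=\sup\sigma(P_0)$. Rosenthal (2003) compares two measures of the quality of $P$ as an MCMC algorithm:

1. $interval(P)=1-\Lambda$, which governs the asymptotic variance of ergodic averages. We abbreviate it to $\gamma$.
2. $gap(P)=1-r(P_0)$, which governs convergence in distribution.

For a nearly-periodic chain the second is much smaller than the first. One remedy considered by Rosenthal is to toss a single coin, replacing $P^n$ by $\widehat P^n=\frac12(P^n+P^{n+1})$. He cautions that this could converge sub-exponentially if $\sigma(P_0)$ has points arbitrarily close to $-1$, and partly for this reason he recommends a binomial number of iterations instead.

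This suggests a question. A suitably biased coin removes one negative eigenvalue. *Given $interval(P)$ and $gap(P)$, how close to $-1$ can the next one be?*

We find the best possible answer in terms of ratios to $interval(P)$ (Theorem 1). It shows a repulsion effect: the closer the lowest eigenvalue comes to $-1$, the further away the rest of the spectrum must stay. The proof compares an arbitrary reversible chain with a difference operator on a cycle. We also bound the $k$th lowest eigenvalue (Theorem 3), and deduce convergence rates for the one-coin modifications (Theorem 4).

Some restrictions on the negative spectrum are already known. The theory of positive operators (Niiro and Sawashima, 1966; Lotz and Schaefer, 1968) implies that the spectrum cannot accumulate at $-1$ when $\gamma>0$, but supplies no estimate. For finite chains, the dual Cheeger inequalities of Liu (2015) keep the second lowest eigenvalue at least a constant times $\gamma^2$ from $-1$.

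The closest result we know is that of Buhai, Hua, Steurer, and Vári-Kakas (2025), who bound the number of very negative eigenvalues of a graph by the number of large positive ones. In our setting their bound places the $k$th lowest eigenvalue above $-\sqrt{\Lambda+\gamma/\sqrt k}$. Theorem 3 refines their argument and replaces $\sqrt k$ by $k$, which is optimal. Theorem 1 uses a different method, and we know of no earlier version of it. Hermon and Peres (2017) study $\widehat P^n$ from another viewpoint, that of total-variation cutoff.

## 2. A first example.

Consider simple random walk on a cycle of length $N\ge3$. Its eigenvalues are $\cos(2\pi j/N)$, so $\gamma=1-\cos(2\pi/N)$. Write the two lowest eigenvalues as $-1+\nu_1\le-1+\nu_2$.

If $N$ is even, the chain is periodic and its spectrum is symmetric. Hence $(\nu_1/\gamma,\nu_2/\gamma)=(0,1)$. Once the eigenvalue $-1$ is removed, convergence is as fast as $\gamma$ suggests.

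If $N$ is odd, then $\nu_1=\nu_2=1-\cos(\pi/N)$. Hence $(\nu_1/\gamma,\nu_2/\gamma)\to(\frac14,\frac14)$ as $N\to\infty$. This chain is further from periodic, but it has two slow oscillating modes.

These two points turn out to be the ends of a curve below which no reversible chain can lie. The rest of the curve comes from cycles with unequal edge weights.

## 3. The bottom of the spectrum.

To cover general state spaces we use the min-max values

$$\lambda_k^+=\sup_{\dim U=k}\ \inf_{0\ne f\in U}\frac{\langle f,Pf\rangle}{\langle f,f\rangle},\qquad \lambda_k^-=\inf_{\dim U=k}\ \sup_{0\ne f\in U}\frac{\langle f,Pf\rangle}{\langle f,f\rangle},$$

where $U$ ranges over subspaces of $L^2(\pi)$ and $k\le\dim L^2(\pi)$. For a finite chain these are the $k$th largest and $k$th smallest eigenvalues. In general, the spectrum strictly below $\lambda_k^-$ consists of at most $k-1$ eigenvalues, counted with multiplicity. We have $\lambda_1^+=1$ and $\lambda_2^+=\Lambda$, and we set $\nu_k=1+\lambda_k^-$.

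For $0\le\xi\le\eta<1$, define

$$J(\xi,\eta)=\frac1\pi\int_0^\pi\left[1+\left(\frac{\xi\cos^2\chi}{1-\xi}+\frac{\eta\sin^2\chi}{1-\eta}\right)^{-1}\right]^{1/2}d\chi .\tag{1}$$

Then $J(0,\eta)=\infty$. For $\xi>0$, the function $J$ is finite and strictly decreasing in each variable, with $J(\xi,\xi)=\xi^{-1/2}$ and $J(\xi,\eta)\to1$ as $\eta\to1$. Our main result is as follows. (Proofs are collected in the Appendix.)

**Theorem 1.** *(a) If $P$ is reversible and $\nu_2<\gamma$, then*

$$J(\nu_1/\gamma,\ \nu_2/\gamma)\ \le\ 2 .$$

*(b) If $0<\xi\le\eta<1$ and $J(\xi,\eta)\le2$, then there is a sequence of finite irreducible reversible chains along which $(\nu_1/\gamma,\nu_2/\gamma)\to(\xi,\eta)$.*

For $0<\xi\le\frac14$, let $\Psi(\xi)$ be the unique $\eta\in[\xi,1)$ with $J(\xi,\eta)=2$. Put $\Psi(0)=1$, and $\Psi(\xi)=\xi$ for $\frac14\le\xi\le1$. On $[0,\frac14]$ the function $\Psi$ decreases from $1$ to $\frac14$; see Table 1.

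| $\xi$ | 0 | 0.0001 | 0.01 | 0.1 | 0.25 |
|---|---|---|---|---|---|
| $\Psi(\xi)$ | 1 | 0.91 | 0.74 | 0.45 | 0.25 |

Table 1. Approximate values of $\Psi$.

**Corollary 2.** *Let $P$ be reversible with $\gamma>0$, and let $\xi=\min(\nu_1/\gamma,1)$. Then*

$$\nu_2\ \ge\ \Psi(\xi)\,\gamma\ \ge\ \gamma/4 .$$

*Furthermore, $1-\Psi(\xi)\sim\pi^2/\log^2(1/\xi)$ as $\xi\to0$.*

When $\Lambda\ge0$, the number $\xi$ is just $gap(P)/interval(P)$. An exactly periodic chain satisfies $\nu_2=\gamma$. Corollary 2 says that the inequality $\nu_2\ge\gamma$ survives approximately for nearly-periodic chains, whatever the size of the state space. By Theorem 1(b), the logarithmic error term cannot be improved.

## 4. Counting negative eigenvalues.

We next consider eigenvalues beyond the second.

**Theorem 3.** *(a) For every reversible $P$ and every $k\le\dim L^2(\pi)$,*

$$\left(\frac1k\sum_{i=1}^k\lambda_i^-\right)^2\ \le\ \frac1k\sum_{i=1}^k\lambda_i^+ .\tag{2}$$

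*In particular,*

$$\lambda_k^-\ \ge\ -\sqrt{\Lambda+\gamma/k}\,.\tag{3}$$

*(b) For every $k\ge3$ and $0<\gamma\le k/(k+6)$, some reversible chain with $interval(P)=\gamma$ gives equality in (3). For $k=2$, simple random walk on any odd cycle gives equality.*

Thus, for each fixed $\gamma\in(0,1)$, the bound (3) is exactly the least possible value of $\lambda_k^-$ for all sufficiently large $k$.

More generally, suppose at most $s\le k$ of the $\lambda_i^+$ exceed a level $\tau\in[0,1]$. Then (2) gives $\lambda_k^-\ge-\sqrt{\tau+(1-\tau)s/k}$. The bound of Buhai et al. (2025) has $\sqrt{s/k}$ in place of $s/k$.

## 5. Convergence of the modified chains.

For a distribution $\mu$ on the non-negative integers, let $P^\mu=\sum_j\mu\{j\}P^j$. The kernel $P^\mu P^n$ runs the chain for $n+T$ steps, where $T\sim\mu$ is independent of the chain. A fair coin gives $\widehat P^n$.

**Theorem 4.** *Let $P$ be reversible with $0\le\Lambda<1$. Put $a=r(P_0)$, $\xi=gap(P)/interval(P)$, and $\delta=\Psi(\xi)\gamma$.*

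*(a) For all $n\ge1$,*

$$r(\widehat P_0^n)\ \le\ \max\left\{\tfrac12(1-a)a^n,\ (1-\delta)^n\right\}.$$

*(b) If $\mu\{0\}=a/(1+a)$ and $\mu\{1\}=1/(1+a)$, then $r(P_0^\mu P_0^n)\le(1-\delta)^n$ for all $n\ge1$.*

*(c) The factor $\Psi$ in (b) is optimal in the following sense. For each $\xi_0\in(0,\frac14)$ there is a sequence of finite reversible chains with $\xi\to\xi_0$ along which, for every choice of $\mu$ on $\{0,1\}$,*

$$\lim_{n\to\infty}r(P_0^\mu P_0^n)^{1/n}\ \ge\ 1-(\Psi(\xi_0)+o(1))\gamma .$$

*(d) For each $k\le\dim L^2(\pi)$ there is a $\mu$ on $\{0,\dots,k-1\}$, depending on $P$, such that $r(P_0^\mu P_0^n)\le(\Lambda+\gamma/k)^{n/2}$ for all $n\ge1$.*

By (a), the error of $\widehat P^n$ for a nearly-periodic chain decays at almost the rate suggested by $interval(P)$, at least until it reaches $gap(P)/2$. By (b), a small bias in the coin removes this floor.

**Remark 5.** The bound in (a) is geometric for each fixed chain, but not uniformly over chains. Taking $a=n/(n+1)$ recovers the term of order $1/n$ in Theorem 4 of Rosenthal (2003). Note also that the coin in (b) requires knowledge of $a$.

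## 6. Examples.

The first two examples are the extremal chains for Theorems 1 and 3.

**Example 1.** *A cycle with elliptic weights.*

Fix $0<r\le1$. Let $\mathrm{dn}$ be the Jacobi elliptic function with squared modulus $1-r$, and let $2K$ be its real period. (For $r=1$, take $\mathrm{dn}\equiv1$ and $2K=\pi$.) For odd $N$, give the edge $\{j,j+1\}$ of the $N$-cycle the weight

$$w_j=\mathrm{dn}^2(2Kj/N),$$

and let the walk choose between its two adjacent edges in proportion to their weights. These weights range between $r$ and $1$.

We show in the Appendix that as $N\to\infty$, the pair $(\nu_1/\gamma,\nu_2/\gamma)$ tends to the point of the curve $J=2$ with $\xi/\eta=r$.

**Example 2.** *An antithetic walk on a sphere.*

Let $\mathcal X$ be the unit sphere in $\mathbf R^k$, $k\ge3$, and let $a^2=1-\gamma+\gamma/k$ with $a>0$. From $x$, move to a uniformly chosen point $y$ satisfying $x\cdot y=-a$. The $k$ coordinate functions have eigenvalue $-a$, and the harmonic quadratic forms have eigenvalue $1-\gamma$.

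We show in the Appendix that if $0<\gamma\le k/(k+6)$, then all remaining non-trivial eigenvalues have modulus at most $1-\gamma$. So equality holds in (3).

**Example 3.** *Card shuffling and vertex-transitive graphs.*

By (3), any eigenvalue below $-\sqrt{(1+\Lambda)/2}$ is simple. Every symmetry of the chain therefore multiplies its eigenfunction $f$ by $\pm1$.

For an irreducible symmetric random walk on the permutations of a deck, this forces $f$ to be a multiple of the sign of the permutation. The sign is the statistic which fails to converge in Rosenthal's random-transposition example. We see that it is the only possible source of so low an eigenvalue for any such shuffle.

Similarly, consider simple random walk on a finite, connected, non-bipartite vertex-transitive graph of degree $d$. Such an $f$ has constant modulus, so its eigenvalue is $-1+2j/d$, where $j\ge1$ counts the neighbours of a vertex which share its sign. Hence

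$$\lambda_1^-\ \ge\ -\max\left\{1-\frac2d,\ \sqrt{\frac{1+\Lambda}2}\right\},\qquad\text{so}\qquad \nu_1\ge\min\left\{\frac2d,\ \frac\gamma4\right\}.$$

Odd cycles attain the first inequality. Bounds on $\nu_1$ for Cayley graphs go back to Breuillard, Green, Guralnick, and Tao (2015), and were sharpened and extended by Moorman, Ralli, and Tetali (2022) and Saha (2023), among others. The best bound in terms of $\gamma$ known to us, also due to Saha, is of order $\gamma/d$.

## 7. Discussion and Conclusion.

A bound on the asymptotic variances of a reversible chain appears to concern only the top of its spectrum. Because $P$ has non-negative entries, it also constrains the bottom. At most one eigenvalue can lie closer than $\gamma/4$ to $-1$, and if it lies much closer then the others are almost $\gamma$ away. A single well-chosen coin toss therefore recovers nearly the full convergence rate in just those cases where near-periodicity is most severe. The binomial modification keeps the advantage of needing no tuning.

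Several questions remain. The chains in Theorem 1(b) have $\gamma\to0$, and we have not determined the possible pairs $(\nu_1,\nu_2)$ for a fixed value of $\gamma$. Nor do we know the joint range of three or more of the ratios $\nu_k/\gamma$, since our comparison with a cycle uses a planar embedding. Finally, all of our arguments require reversibility.

## Appendix: Proofs

**Reduction to finite chains.** Given a finite measurable partition of $\mathcal X$ into sets of positive probability, define

$$P'(A,B)=\frac1{\pi(A)}\int_AP(x,B)\,\pi(dx).$$

This is a finite reversible chain. Its quadratic form is that of $P$, restricted to functions constant on the cells. Hence $\lambda_j^+(P')\le\lambda_j^+(P)$ and $\lambda_j^-(P')\ge\lambda_j^-(P)$.

By approximating bases of nearly optimal subspaces with simple functions, we can make any finite number of these inequalities as close to equality as we wish. Both (2) and the inequality $J\le2$ are preserved in the limit, the latter by Fatou's lemma. In Theorems 1(a) and 3(a) we may therefore assume that $\mathcal X$ is finite and all $\pi(x)>0$.

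**Periodic difference equations.** Let $m\ge2$, and let $c_j>0$, $b_j>0$, $d_j\in\mathbf R$ be $m$-periodic sequences. Consider

$$-c_jh_{j+1}+d_jh_j-c_{j-1}h_{j-1}=E\,b_jh_j,\qquad j\in\mathbf Z.\tag{4}$$

Let $e_0,e_3$ be the two lowest eigenvalues under the periodic condition $h_{j+m}=h_j$. Let $e_1,e_2$ be the two lowest under the antiperiodic condition $h_{j+m}=-h_j$.

We use the following standard facts of Floquet theory (Teschl, 2000, Chapter 7; the substitution $h_j\mapsto\sqrt{b_j}\,h_j$ puts (4) in Jacobi form). First,

$$e_0<e_1\le e_2<e_3 .$$

Second, there is a function $\kappa(E)$, the *quasimomentum*, which is analytic in the upper half-plane and continuous on its closure, such that:

- $\operatorname{Im}\kappa\ge0$, and $\kappa(E)=O(\log|E|)$ as $|E|\to\infty$;
- $\operatorname{Re}\kappa=0$ on $(-\infty,e_0]$, and $\operatorname{Re}\kappa=\pi$ on $[e_1,e_2]$;
- $\kappa$ is real on $[e_0,e_1]\cup[e_2,e_3]$, and $\kappa(e_3)=2\pi$.

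(Here $2\cos\kappa$ is the trace of the transfer matrix over one period. The study of spectra through the analytic properties of $\kappa$ goes back to Marchenko and Ostrovskii, 1975.)

**Lemma 6.** *Let $P$ be a finite reversible chain with $\nu_2<\gamma$. Then there is an equation of the form (4) for which*

$$e_0\ge0,\qquad e_1\le\nu_1,\qquad e_2\le\nu_2,\qquad e_3\ge\gamma .$$

**Proof.** Let $f_1,f_2$ be orthonormal eigenfunctions of $I+P$ with eigenvalues $\nu_1,\nu_2$, and put $F=(f_1,f_2):\mathcal X\to\mathbf R^2$. Draw the lines through the origin and the non-zero points $F(x)$. There are $m\ge2$ of them, because $f_1,f_2$ are linearly independent. They form $2m$ rays, with unit vectors $v_j$ in counterclockwise order and $v_{j+m}=-v_j$.

Let $V_\pm$ be the space of continuous functions $g:\mathbf R^2\to\mathbf R$ which are linear on each sector between consecutive rays and satisfy $g(-z)=\pm g(z)$. Such a function is determined by the values $h_j=g(v_j)$, which are arbitrary subject to $h_{j+m}=\pm h_j$. For either sign,

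$$\|g\circ F\|^2_{L^2(\pi)}=\sum_{j=1}^mb_jh_j^2,\qquad b_j=\sum_{x:\,F(x)\in\mathbf Rv_j}\pi(x)|F(x)|^2>0.\tag{5}$$

Define an energy by integrating along the segments from $F(x)$ to $-F(y)$:

$$\mathcal E(g)=\frac12\sum_{x,y}\pi(x)P(x,y)\int_0^1\left(\frac d{dt}\,g\big((1-t)F(x)-tF(y)\big)\right)^2dt .$$

Each segment has its endpoints on our lines. A segment contained in one line contributes a multiple of a single $h_j^2$. Any other segment is cut by the rays into pieces, each joining points $\alpha v_j$ and $\beta v_{j+1}$ with $\alpha,\beta>0$. Such a piece contributes a non-negative multiple of $(\alpha h_j-\beta h_{j+1})^2$. These expressions are unchanged when $j$ is replaced by $j+m$. Therefore

$$\mathcal E(g)=\sum_{j=1}^m\left(d_jh_j^2-2c_jh_jh_{j+1}\right),\qquad c_j\ge0,\tag{6}$$

with the *same* coefficients on $V_+$ and $V_-$. Let $e_0,e_3$ be the two lowest eigenvalues of (6) relative to (5) on $V_+$, and $e_1,e_2$ the two lowest on $V_-$.

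Write $u=g\circ F$. If $g\in V_+$, then $g(-F(y))=u(y)$, so the Cauchy–Schwarz inequality gives

$$\mathcal E(g)\ \ge\ \frac12\sum_{x,y}\pi(x)P(x,y)\big(u(x)-u(y)\big)^2=\langle u,(I-P)u\rangle .$$

The map $g\mapsto u$ is injective by (5). The min-max principle now gives $e_0\ge0$ and $e_3\ge\gamma$.

If $g$ is linear, then $g\in V_-$ and the integrand in $\mathcal E$ is constant in $t$, so

$$\mathcal E(g)=\frac12\sum_{x,y}\pi(x)P(x,y)\big(u(x)+u(y)\big)^2=\langle u,(I+P)u\rangle .$$

Here $u$ ranges over the span of $f_1,f_2$. Hence $e_1\le\nu_1$ and $e_2\le\nu_2$.

Finally, suppose some $c_i=0$. Changing the signs of $h_{i+1},\dots,h_m$ then turns the form on $V_+$ into the form on $V_-$. This gives $e_3=e_2$, contrary to $e_2\le\nu_2<\gamma\le e_3$. So all $c_j>0$, and the two eigenvalue problems are the periodic and antiperiodic problems for (4). ∎

We need a second formula for $J$. Put $s=\xi\cos^2\phi+\eta\sin^2\phi$, and substitute $\tan\chi=\sqrt{(1-\eta)/(1-\xi)}\,\tan\phi$ in (1). Then

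$$d\chi=\frac{\sqrt{(1-\xi)(1-\eta)}}{1-s}\,d\phi,\qquad \frac{\xi\cos^2\chi}{1-\xi}+\frac{\eta\sin^2\chi}{1-\eta}=\frac s{1-s},$$

and so

$$J(\xi,\eta)=\frac1\pi\int_0^\pi\frac{\sqrt{(1-\xi)(1-\eta)}}{(1-s)\sqrt s}\,d\phi .\tag{7}$$

**Lemma 7.** *Every equation of the form (4) satisfies*

$$J\left(\frac{e_1-e_0}{e_3-e_0},\ \frac{e_2-e_0}{e_3-e_0}\right)\le2 .$$

**Proof.** By an increasing affine change of $E$, assume $e_0=0$ and $e_3=1$. Let $p(E)=E(E-e_1)(E-e_2)$. On the upper half-plane set $G=\kappa/\sqrt p$, using the branch of $\sqrt p$ which is positive on $(e_2,\infty)$.

On the intervals $(e_1,e_2)$, $(0,e_1)$, and $(-\infty,0)$, the boundary values of $\sqrt p$ are respectively $i\sqrt{|p|}$, $-\sqrt{|p|}$, and $-i\sqrt{|p|}$. The listed properties of $\kappa$ then give

$$\operatorname{Im}G(s)\ \begin{cases}=0,& s\in(-\infty,0)\cup(0,e_1)\cup(e_2,1),\\ =-\pi/\sqrt{|p(s)|},& s\in(e_1,e_2),\\ \ge0,& s\ge1.\end{cases}$$

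Extend $G$ to the lower half-plane by reflection across $(e_2,1)$.

Suppose first that $e_1<e_2$. Then $G$ has at worst inverse square-root singularities at $0,e_1,e_2$, and is $O(|E|^{-3/2}\log|E|)$ at infinity. For $e_2<E<1$, Cauchy's formula gives

$$G(E)=\frac1\pi\int_{\mathbf R}\frac{\operatorname{Im}G(s)}{s-E}\,ds\ \ge\ \int_{e_1}^{e_2}\frac{ds}{(E-s)\sqrt{|p(s)|}}=\int_0^\pi\frac{d\phi}{(E-s)\sqrt s},$$

where $s=e_1\cos^2\phi+e_2\sin^2\phi$ in the last integral.

If $e_1=e_2$, then $G$ has instead a simple pole at $e_1$ with residue $\pi/\sqrt{e_1}$. Its contribution to Cauchy's formula again equals the last integral, so the same lower bound holds.

Now let $E\uparrow1$. Since $G(1)=2\pi/\sqrt{(1-e_1)(1-e_2)}$, formula (7) gives $J(e_1,e_2)\le2$. ∎

**Proof of Theorem 1(a).** Take the equation supplied by Lemma 6. Since $0\le e_0<e_i<e_3$ for $i=1,2$,

$$\frac{e_i-e_0}{e_3-e_0}\ \le\ \frac{e_i}{e_3}\ \le\ \frac{\nu_i}{\gamma}.$$

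As $J$ is decreasing in each variable, Lemma 7 completes the proof. ∎

**Proof of Theorem 1(b).** Put $r=\xi/\eta$ and take the chains of Example 1. Write $w=\mathrm{dn}^2$ and $h=2K/N$. The Rayleigh quotient of $I-P$ is

$$\frac{\sum_jw_j(f_{j+1}-f_j)^2}{\sum_j(w_{j-1}+w_j)f_j^2}$$

on $N$-periodic sequences. Because $N$ is odd, the substitution $f_j\mapsto(-1)^jf_j$ identifies the Rayleigh quotient of $I+P$ with the same expression on antiperiodic sequences.

If $u$ is the piecewise linear function with $u(jh)=f_j$, then, integrating over one period,

$$\int wu'^2=\frac{1+O(h)}h\sum_jw_j(f_{j+1}-f_j)^2,$$

$$\int wu^2=(1+O(h))\frac h2\sum_j(w_{j-1}+w_j)f_j^2+O\Big(h^2\int u'^2\Big).$$

Apply the min-max principle, interpolating discrete eigenvectors in one direction and sampling smooth eigenfunctions in the other. It follows that each eigenvalue of fixed index, multiplied by $2/h^2$, converges to the corresponding periodic or antiperiodic eigenvalue of $-(wu')'=Ewu$ on $[0,2K]$. With $y=\mathrm{dn}\cdot u$, this is Lamé's equation

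$$y''=(1+r-2w-E)\,y .\tag{8}$$

Its solution is classical (Hermite; see Whittaker and Watson, 1927, Chapter 23), and we verify what we need. The functions $\mathrm{cn}$ and $\mathrm{sn}$ solve (8) for $E=r$ and $E=1$ respectively. Each is antiperiodic, with one zero in $[0,2K)$. By the oscillation theorem (Coddington and Levinson, 1955, Chapter 8), $r$ and $1$ are therefore the two lowest antiperiodic eigenvalues, and the second periodic eigenvalue $E_*$ is the least periodic eigenvalue above $1$.

Let $p(s)=s(s-r)(s-1)$, so that $w'^2=-4p(w)$ and $w''=-2p'(w)$. For $E>1$, set

$$y(t)=\sqrt{E-w(t)}\ \exp\left(i\int_0^t\frac{\sqrt{p(E)}}{E-w}\right).$$

Differentiating, and then expanding the cubic $p$ about $w$, we get

$$\frac{y''}y=\frac{p(w)+p'(w)(E-w)-p(E)}{(E-w)^2}=1+r-2w-E .$$

Thus $y$ and $\bar y$ are independent solutions of (8).

The Jacobi amplitude $\phi$ satisfies $w=\cos^2\phi+r\sin^2\phi$ and $dt=d\phi/\sqrt w$. So by (7), the argument of $y$ increases over one period by $\pi J(r/E,1/E)$. This quantity increases strictly from $\pi$ to $\infty$ on $1<E<\infty$. Hence $E_*$ is determined by $J(r/E_*,1/E_*)=2$, and

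$$(\nu_1/\gamma,\ \nu_2/\gamma)\ \to\ (r/E_*,\ 1/E_*).$$

If $J(\xi,\eta)=2$, this limit is $(\xi,\eta)$ and we are done.

If $J(\xi,\eta)<2$, then $E_*>1/\eta$. For large $N$, the number $\gamma'=\nu_2/\eta$ then satisfies $\nu_2<\gamma'<\gamma<1$. Run the walk simultaneously with an independent symmetric two-state chain whose eigenvalues are $1$ and $1-\gamma'$. The product chain retains the old eigenvalues. Its additional eigenvalues include $1-\gamma'$ and have modulus at most $1-\gamma'$. So $\nu_1,\nu_2$ are unchanged and $\gamma$ is replaced by $\gamma'$. The new ratios converge to $(r\eta,\eta)=(\xi,\eta)$. ∎

**Proof of Corollary 2.** The inequality is trivial if $\nu_2\ge\gamma$ or $\xi\ge\frac14$. Otherwise it follows from Theorem 1(a) and the monotonicity of $J$.

For the asymptotic formula, put

$$A=\frac{\xi}{1-\xi},\qquad B=\frac{\Psi(\xi)}{1-\Psi(\xi)},\qquad q=A\cos^2\chi+B\sin^2\chi .$$

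As $\xi\to0$ we must have $B\to\infty$, since $J(0,\eta)=\infty$ for each $\eta<1$. Also,

$$0\le1+q^{-1/2}-(1+q^{-1})^{1/2}\le\min(1,q^{-1/2}).$$

By dominated convergence, the equation $J=2$ therefore implies $\int_0^\pi q^{-1/2}d\chi\to\pi$. This complete elliptic integral is asymptotic to $B^{-1/2}\log(B/A)$ as $A/B\to0$. Thus $\pi\sqrt B\sim\log(B/A)$, and so $\pi\sqrt B\sim\log(1/\xi)$. Finally, $1-\Psi(\xi)=1/(1+B)$. ∎

**Proof of Theorem 3(a).** Let $S(x,y)=\sqrt{\pi(x)/\pi(y)}\,P(x,y)$. This symmetric matrix has non-negative entries and the same eigenvalues as $P$. Let $\Pi$ be the orthogonal projection onto the span of its $k$ lowest eigenvectors. Write

$$\Pi(x,y)=\rho_x\rho_y\,(n_x\cdot n_y),$$

with $\rho_x\ge0$ and unit vectors $n_x\in\mathbf R^k$. Then $\sum_x\rho_x^2=k$. Define

$$\Gamma(x,y)=\rho_x\rho_y\,(n_x\cdot n_y)^2 .$$

This normalised tensor square is the test matrix used by Buhai et al. (2025); compare also Barak, Raghavendra, and Steurer (2011). Our improvement comes from bounding its operator norm.

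Let $D_i$ be the diagonal matrix formed from the $i$th coordinates of the $n_x$. Then $\Gamma=\sum_iD_i\Pi D_i$ and $\sum_iD_i^2=I$. So the eigenvalues of $\Gamma$ lie in $[0,1]$, and they sum to $k$. By Ky Fan's maximum principle, $\operatorname{tr}(S\Gamma)\le\sum_{i\le k}\lambda_i^+$.

The Cauchy–Schwarz inequality, with the non-negative weights $S(x,y)\rho_x\rho_y$, now gives

$$\Big(\sum_{i\le k}\lambda_i^-\Big)^2=\big(\operatorname{tr}S\Pi\big)^2\le\Big(\sum_{x,y}S(x,y)\rho_x\rho_y\Big)\operatorname{tr}(S\Gamma)\le k\sum_{i\le k}\lambda_i^+ .$$

This is (2). Inequality (3) follows because $\lambda_k^-$ is at least the average of $\lambda_1^-,\dots,\lambda_k^-$, while $\sum_{i\le k}\lambda_i^+\le1+(k-1)\Lambda$. ∎

**Proof of Theorem 3(b).** For odd cycles, equality is the identity $\cos^2(\pi/N)=\frac12(1+\cos(2\pi/N))$.

For $k\ge3$, take the chain of Example 2. Put $t=\gamma/k$ and $L=1-\gamma$. Then $a^2=L+t=1-(k-1)t$, and the hypothesis says that $t\le L/6$.

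By the Funk–Hecke formula, spherical harmonics of degree $j$ have eigenvalue $(-1)^jR_j$, where $R_j$ is the normalised Gegenbauer polynomial evaluated at $a$. These numbers satisfy $R_0=1$, $R_1=a$, and

$$R_{j+1}-aR_j=\frac j{j+k-2}\,(aR_j-R_{j-1}).$$

In particular,

$$R_2=L,\qquad R_3=a(L-2t),\qquad R_4-aR_3=-3t\Big(L+\frac{2t}{k+1}\Big).$$

Define

$$Q_j=R_j^2+\frac{(R_{j+1}-aR_j)^2}{1-a^2}=R_{j+1}^2+\frac{(aR_{j+1}-R_j)^2}{1-a^2}.$$

The recurrence shows that $Q_{j+1}\le Q_j$. Hence $R_j^2\le Q_3$ for all $j\ge3$. Using $t\le L/6$, $k\ge3$, and $L\le a^2\le1-2t$, we obtain

$$\begin{aligned}Q_3&=a^2(L-2t)^2+\frac{9t}{k-1}\Big(L+\frac{2t}{k+1}\Big)^2\\&\le a^2\Big(L^2-\frac{10}3Lt\Big)+\frac92\Big(\frac{13}{12}\Big)^2tL^2\\&\le L^2\Big(1-\frac{16}3t+\frac{169}{32}t\Big)\ \le\ L^2 .\end{aligned}$$

Thus $\Lambda=L$. The lowest eigenvalue is $-a=-\sqrt{\Lambda+\gamma/k}$, with multiplicity $k$. ∎

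**Proof of Theorem 4.** Since $\Lambda\ge0$, we have $gap(P)=\min(\nu_1,\gamma)$. Corollary 2 gives $\nu_2\ge\delta$, and also $\delta\le\gamma$. So $\sigma(P_0)$ lies in $[-1+\delta,1-\delta]$, apart from at most one eigenvalue. If that eigenvalue is present, it equals $-a$.

By the spectral theorem, $r(P_0^\mu P_0^n)$ is the maximum over $\sigma(P_0)$ of $|\lambda^nG_\mu(\lambda)|$, where $G_\mu(\lambda)=\sum_j\mu\{j\}\lambda^j$ has modulus at most $1$. Taking $G_\mu(\lambda)=(1+\lambda)/2$ gives (a). Taking $G_\mu(\lambda)=(a+\lambda)/(1+a)$ gives (b).

For (c), use Example 1 with limiting ratios $(\xi_0,\Psi(\xi_0))$. Since $\xi_0<\Psi(\xi_0)$, the two lowest eigenvalues are distinct for large $N$. A non-zero polynomial of degree at most one vanishes at no more than one of them. So the limit in (c) is at least $1-\nu_2=1-(\Psi(\xi_0)+o(1))\gamma$.

For (d), Theorem 3 shows that the spectrum below $-\sqrt{\Lambda+\gamma/k}$ consists of at most $k-1$ eigenvalues $-a_i$. The probability generating function $G_\mu(\lambda)=\prod_i(a_i+\lambda)/(1+a_i)$ vanishes at all of them. Since $\Lambda\le\sqrt{\Lambda+\gamma/k}$, the bound follows. ∎
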